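# Uniform Self-Correction in a Variable-Metric Algorithm for Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for the self-correcting BFGS method of Curtis (2016) assumes two unverifiable inequalities about the scaled stochastic gradients. It is shown here that both can be removed if the damping parameter is kept above an arbitrary positive floor and the stochastic gradients are averaged. The key is a new self-correcting property: with a floor, the full-memory inverse Hessian approximations are bounded in *every* iteration, for *every* sequence of gradient estimates, by an explicit constant independent of the dimension. Under standard assumptions on the objective and the noise, the resulting method converges on nonconvex problems with one sample per iteration and attains the optimal $\mathcal O(\epsilon^{-4})$ sample complexity. An optional scalar test also bounds the condition numbers, and the whole gradient sequence then tends to zero. Counterexamples show that convergence can fail without averaging and that the matrix bound fails without the floor.

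## 1. Introduction

Convergence theory for deterministic quasi-Newton methods tolerates occasional bad scaling matrices. Powell (1976) and Byrd & Nocedal (1989) showed that BFGS updating with well-behaved curvature pairs gives good directions in a fixed fraction of the iterations, and a line search renders the other iterations harmless. This reasoning extends to strongly convex problems with bounded evaluation errors (Xie et al., 2020; Shi et al., 2022). It does not extend to methods with prescribed stepsizes, in which one very large step can undo all earlier progress.

Stochastic quasi-Newton methods therefore control the spectrum by other means. Some add multiples of the identity to the matrices (Mokhtari & Ribeiro, 2014; Wang et al., 2015). Some limit the memory and obtain bounds that deteriorate with its length (Wang et al., 2017; see Li, 2026, for a recent deterministic bound of this kind). Others monitor the extreme eigenvalues and intervene (Lotfi et al., 2020; Menickelly et al., 2023). General analyses take such control as a hypothesis. Wang et al. (2017) obtain $\mathcal O(\epsilon^{-4})$ complexity for uniformly bounded and uniformly positive definite matrices that are independent of the current sample. Guo et al. (2021) allow dependence for scalings with two-sided bounds. Fang et al. (2026) allow dependence and heavy-tailed noise for normalized steps, assuming a deterministic bound on the condition numbers.

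The method SC-BFGS of Curtis (2016) uses none of these devices. It applies the full-memory BFGS formula to pairs damped just enough for the Byrd–Nocedal theory to apply. However, that theory only motivates the hypotheses of his global convergence theorem; it does not establish them. The purpose of this paper is to close this gap.

### 1.1. Contributions

- A positive floor on the damping parameter is shown to bound the inverse Hessian approximations uniformly over iterations, dimensions, and gradient sequences (Theorem 1). One more scalar inequality gives a two-sided bound. No such bounds appear to be known for full-memory BFGS updating without regularizing the matrices or monitoring their size.
- With the floor and averaged gradients, global convergence is proved with no assumption on the scaling matrices or on their dependence on the samples (Theorem 5). With the optional test, all conclusions of Theorem 5 in (Curtis, 2016) hold, and the limit inferior becomes a limit, both almost surely and in mean square.
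- Even without the test, the method has optimal nonconvex sample complexity, up to a factor determined by user parameters. It also has an $\mathcal O(1/k)$ rate under the Polyak–Łojasiewicz inequality (Theorem 6).
- The original SC-BFGS is shown to approach stationarity along a subsequence when its gradient errors are square-summable. With bounded, unbiased, independent noise, it can diverge on a convex problem. Its scaling matrices admit no uniform bound (Propositions 8–10).

## 2. Fundamentals

Consider the problem
$$\min_{w\in\mathbb R^d} f(w),\qquad f(w):=\mathbb E[F(w,\xi)]. \tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Given a gradient estimate $g_k$, a stepsize $\alpha_k>0$, and a symmetric matrix $M_k=H_k^{-1}\succ0$, the iteration is
$$s_k=-\alpha_kM_kg_k,\qquad w_{k+1}=w_k+s_k. \tag{2}$$
If $g_k=0$, the matrix is left unchanged. Otherwise,
$$H_{k+1}=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}+\frac{v_kv_k^T}{s_k^Tv_k}, \tag{3}$$
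where
$$v_k=\beta_ks_k+(1-\beta_k)\alpha_ky_k,\qquad y_k:=g_{k+1}-g_k. \tag{4}$$
For fixed $0<\eta<1<\theta$, the damping parameter $\beta_k$ must ensure that
$$\eta\le\frac{s_k^Tv_k}{\|s_k\|^2}\qquad\text{and}\qquad\frac{\|v_k\|^2}{s_k^Tv_k}\le\theta. \tag{5}$$
This preserves positive definiteness and always holds for $\beta_k=1$. SC-BFGS takes the smallest admissible value in $[0,1]$.

Theorem 5 in (Curtis, 2016) concerns a smooth objective that is bounded below. It assumes that, for positive constants $\rho_1,\rho_2,\rho_3$ and all $k$,
$$\nabla f(w_k)^T\mathbb E_{\xi_k}[M_kg_k]\ge\rho_1\|\nabla f(w_k)\|^2,\qquad \mathbb E_{\xi_k}\|M_kg_k\|^2\le\rho_2+\rho_3\|\nabla f(w_k)\|^2, \tag{6}$$
where $\mathbb E_{\xi_k}$ is expectation over the current sample. For stepsizes with
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2<\infty, \tag{7}$$
it concludes that
$$\mathbb E[f(w_k)]\text{ converges},\qquad\sum_k\alpha_k\mathbb E\|\nabla f(w_k)\|^2<\infty,\qquad\liminf_{k\to\infty}\mathbb E\|\nabla f(w_k)\|=0. \tag{8}$$
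There are two obstacles to proving (6). No uniform bound on $M_k$ is available, and, as Curtis points out, $M_k$ depends on $g_k$.

## 3. Uniform Self-Correcting Properties of BFGS

The Byrd–Nocedal theory treats $(s_k,v_k)$ as an arbitrary pair satisfying (5). The pair (4) has more structure, since $g_{k+1}$ both enters $v_k$ and determines the next step. To exploit this, one can follow the restriction of $H_k$ to the moving hyperplane $g_k^\perp$. Whenever the motion of this hyperplane could reduce the curvature, the two terms of (4) contribute with the same sign. The term $\beta_ks_k$ then compensates for the loss.

Fix a floor $\underline\beta\in(0,1)$ and define
$$m:=\min\Big\{\frac1{\|M_1\|},\frac{\underline\beta^2}{\theta}\Big\},\quad \nu:=\frac{1+\theta/m}{\eta},\quad \lambda:=\theta+\|H_1\|,\quad \Lambda:=\max\Big\{\|H_1\|,\frac8\eta\Big\}. \tag{9}$$
Let $\chi:=\lambda\nu>1$. For example, $M_1=I$ gives $\nu=(1+\theta^2/\underline\beta^2)/\eta$ and $\lambda=\theta+1$. Also let
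$$Q_k:=g_k^TM_kg_k,\qquad R_k:=\|g_k\|^2/Q_k.$$
Quotients with denominator $Q_k$ are read as zero when $g_k=0$.

**Theorem 1.** *Let $\{g_k\}$ be any vectors and $\{\alpha_k\}$ any positive scalars. Generate $\{H_k\}$ by (2)–(4), with $\beta_k\in[\underline\beta,1]$ satisfying (5) whenever $g_k\neq0$.*

*(a) For all $k$, one has $x^TH_kx\ge m\|x\|^2$ for every $x\perp g_k$, and $M_k\preceq\nu I$.*

*(b) For all $K$, one has $\sum_{k=1}^KR_k\le\lambda K$.*

*(c) If, whenever $g_k\ne0$, one also has*
$$8(1-\beta_k)^2\alpha_k^2(Q_k+Q_{k+1})\le s_k^Tv_k, \tag{10}$$
*then $(2\Lambda)^{-1}I\preceq M_k\preceq\nu I$ for all $k$.*

Parts (a) and (c) are the new properties. Part (b) is the trace argument of Powell (1976), applied on a subspace to remove the dimension.

**Corollary 2.** *Under the conditions of Theorem 1, without (10), every iteration satisfies $\|M_kg_k\|^2\le\nu Q_k\le\nu^2\|g_k\|^2$. Moreover, for any $p\in(0,1)$ and any $K$, at least $\lceil pK\rceil$ indices $k\le K$ satisfy $Q_k\ge(1-p)\|g_k\|^2/\lambda$.*

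By comparison, Corollary 2 in (Curtis, 2016) gives both kinds of bound only on a fraction $p$ of the iterations. The constants in its proof are exponential in $d/(1-p)$.

The proof of part (a) uses (4) only through the facts that the coefficient of $s_k$ is at least $\underline\beta$ and that of $y_k$ is nonnegative. It therefore also covers shifted pairs $y_k+rs_k$ with $r\ge\underline\beta$ that satisfy (5). Such shifts were used by Li & Fukushima (2001) and, in stochastic optimization, by Schraudolph et al. (2007).

## 4. Proposed Algorithm

The algorithm below differs from SC-BFGS in the floor and in the choice of gradient estimate. Setting $\underline\beta=0$ and $a_k\equiv1$, without the optional test, recovers SC-BFGS.

**Algorithm FSC-BFGS: Floored Self-Correcting BFGS**

1. Choose $w_1$, $M_1\succ0$, $\eta$, $\theta$, $\underline\beta$, and deterministic sequences $\alpha_k>0$ and $a_k\in(0,1]$.
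2. Draw a stochastic gradient $G_1$ at $w_1$ and set $g_1\leftarrow G_1$.
3. For $k=1,2,\dots$:
   - Compute $s_k$ and $w_{k+1}$ by (2).
   - Draw $G_{k+1}$ at $w_{k+1}$ and set $g_{k+1}\leftarrow(1-a_k)g_k+a_kG_{k+1}$.
   - If $g_k=0$, set $M_{k+1}\leftarrow M_k$. Otherwise, take the smallest $\beta_k\in[\underline\beta,1]$ satisfying (5) and, optionally, (10). Update the matrix by (3)–(4).

The set of admissible damping parameters is compact and contains 1, so the algorithm is well defined. The analysis does not use minimality, so a finite search ending at $\beta_k=1$ serves equally well. The test (10) is assumed below only where stated.

### 4.1. Global Convergence

Let $\mathbb E_k$ denote expectation conditional on $G_1,\dots,G_k$. These vectors determine $g_k$, $M_k$, and $w_{k+1}$.

**Assumption 3.** *The gradient of $f$ is $L$-Lipschitz on $\mathbb R^d$, and $f_{\min}:=\inf f>-\infty$. With $\Delta_k:=f(w_k)-f_{\min}$, there are $\sigma,\tau\ge0$ such that, for all $k$,*
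$$\mathbb E_{k-1}[G_k]=\nabla f(w_k),\qquad\mathbb E_{k-1}\|G_k-\nabla f(w_k)\|^2\le\sigma^2+\tau\Delta_k.$$

This noise condition is of the type studied by Khaled & Richtárik (2023). Since $\|\nabla f(w_k)\|^2\le2L\Delta_k$, it allows the variance to grow with the squared gradient norm. Smoothness and the lower bound are imposed on $\mathbb R^d$, whereas Curtis imposes them on an open set assumed to contain the iterates.

Define
$$e_k:=g_k-\nabla f(w_k),\quad V_k:=\Delta_k+\frac{\|e_k\|^2}{4L},\quad D_k:=Q_k+2\nu\|e_k\|^2,\quad r_k:=R_k+\frac1{2\nu}.$$
Merit functions such as $V_k$ are standard for averaged gradients (Ghadimi et al., 2020; Guo et al., 2021). Here the average bound in Theorem 1(b) takes the place of a lower bound on $M_k$.

**Lemma 4.** *Under Assumption 3, $V_k$ and $D_k$ are integrable, and*
$$\|\nabla f(w_k)\|^2\le r_kD_k,\qquad\sum_{k=1}^Kr_k\le2\lambda K. \tag{11}$$
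*If $4L\nu\alpha_k\le a_k$, then also*
$$\Delta_{k+1}\le\Delta_k-\tfrac38\alpha_kQ_k+\tfrac12\nu\alpha_k\|e_k\|^2, \tag{12}$$
$$\mathbb E_k[V_{k+1}]\le\Big(1+\frac{\tau a_k^2}{4L}\Big)V_k-\frac{\alpha_k}4D_k+\frac{\sigma^2a_k^2}{4L}. \tag{13}$$

The asymptotic results use the conditions
$$\sum_k\alpha_k=\infty,\qquad\sum_ka_k^2<\infty,\qquad4L\nu\alpha_k\le a_k\ \text{ for all large }k. \tag{14}$$
Any stepsizes satisfying (7) meet (14) with $a_k=\min\{1,4L\nu\alpha_k\}$. The choice $\alpha_k=k^{-2/3}$, $a_k=k^{-3/5}$ meets (14) without knowledge of any constant.

**Theorem 5.** *Let Assumption 3 hold and let $\{w_k\}$ be generated by FSC-BFGS.*

*(a) Suppose that (14) holds and $\{\alpha_k\}$ is nonincreasing. Then $f(w_k)$ converges almost surely and in $L^1$. With $\Gamma_k$ denoting the average of $\|\nabla f(w_j)\|$ over $k/2<j\le k$,*
$$\sum_k\alpha_k\mathbb E[\Gamma_k^2]<\infty. \tag{15}$$
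*In particular, $\liminf_k\mathbb E\|\nabla f(w_k)\|=0$, and $\liminf_k\|\nabla f(w_k)\|=0$ almost surely.*

*(b) Suppose that (14) holds and the test (10) is used. Then all of (8) holds, $f(w_k)$ converges almost surely, and $\nabla f(w_k)\to0$ almost surely and in mean square.*

*(c) Fix $K$ and a positive $V\ge\mathbb E[V_1]$. Take*
$$a_k\equiv a:=\min\Big\{1,\sqrt{\frac{4LV}{(\sigma^2+\tau V)K}}\Big\},\qquad\alpha_k\equiv\frac a{4L\nu},$$
*with $a=1$ if $\sigma=\tau=0$. Then*
$$\mathbb E\Big[\Big(\frac1K\sum_{k=1}^K\|\nabla f(w_k)\|\Big)^2\Big]\le\frac{96\chi LV}K+48\chi\sqrt{\frac{LV(\sigma^2+\tau V)}K}. \tag{16}$$

To interpret (16), let $\tau=0$ and $0<\epsilon^2\le L\Delta_1$. If $G_1$ is an average of $1+\lfloor\sigma^2/(L\Delta_1)\rfloor$ independent samples, one may take $V=2\Delta_1$. A uniformly chosen iterate then has expected gradient norm at most $\epsilon$ after
$$\mathcal O\big(\chi L\Delta_1\epsilon^{-2}+\chi^2L\Delta_1\sigma^2\epsilon^{-4}\big)$$
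samples in total. Arjevani et al. (2023) prove that, for $\epsilon$ below a constant multiple of $\sqrt{L\Delta_1}$, every randomized first-order method needs $\Omega(L\Delta_1\sigma^2\epsilon^{-4})$ samples on some problem of this class in sufficiently high dimension. Thus the stochastic term is optimal up to the dimension-free factor $\chi^2$.

The next result is the counterpart of Theorem 6 in (Curtis, 2016). Strong convexity is weakened to the Polyak–Łojasiewicz inequality, and (6) is again not assumed.

**Theorem 6.** *Let Assumption 3 hold, and suppose that $2c(f(w)-f_{\min})\le\|\nabla f(w)\|^2$ for some $c\in(0,L]$ and all $w$. Run FSC-BFGS with $a_k=\min\{1,4L\nu\alpha_k\}$.*

*(a) Suppose that (10) is used, and let $\bar r:=2\Lambda+1/(2\nu)$. If $\alpha_k\equiv\alpha$ with $4L\nu\alpha\le1$ and $32\bar rL\nu^2\tau\alpha\le c$, then*
$$\mathbb E[\Delta_k]\le\Big(1-\frac{c\alpha}{8\bar r}\Big)^{k-1}\mathbb E[V_1]+\frac{32\bar rL\nu^2\sigma^2\alpha}c.$$

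*(b) With or without (10), if $\alpha_k=\omega_0/(\omega_1+k)$ with $\omega_0\ge32\lambda/c$ and $\omega_1\ge0$, then $\mathbb E[\Delta_k]=\mathcal O(1/k)$.*

### 4.2. Practical Considerations

Theorem 1 holds along every sample path, so it is not tied to one estimator or stepsize rule. For instance, part (c) applies to normalized steps, and so verifies the condition-number hypothesis of Fang et al. (2026) for a full-memory BFGS method. The theorem also yields a guarantee for arbitrary gradient errors.

**Proposition 7.** *Let $f$ be as in Assumption 3. For any estimates $\{g_k\}$, run (2) with $\alpha_k\equiv1/(4L\nu)$ and matrices as in Theorem 1. Then, for all $K$,*
$$\Big(\frac1K\sum_{k=1}^K\|\nabla f(w_k)\|\Big)^2\le\frac{22\chi L\Delta_1}K+\frac{5\chi}K\sum_{k=1}^K\|e_k\|^2. \tag{17}$$

When $\tau=0$, ordinary mini-batches of size $1+\lfloor10\chi\sigma^2/\epsilon^2\rfloor$ therefore give the same sample complexity as above. In that implementation, the floor is the only change to SC-BFGS.

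With no change to SC-BFGS at all, a weaker guarantee can still be proved without (6). Its proof adapts the potential-function argument of Byrd & Nocedal (1989).

**Proposition 8.** *Let $f$ be as in Assumption 3, and run the original SC-BFGS with stepsizes satisfying (7). If $\sum_k\|e_k\|^2<\infty$, then $\liminf_k\|\nabla f(w_k)\|=0$.*

The hypothesis holds almost surely when the sample variance is bounded and the reciprocals of the batch sizes are summable.

## 5. Counterexamples

The first example shows that (6) cannot simply be replaced by Assumption 3 in the original theorem. It relies on a rare large gradient being scaled down by the very matrix it influences. Reddi et al. (2018) used this mechanism against Adam.

**Proposition 9.** *Fix $0<\eta<1<\theta$ and $\underline\beta\in[0,1)$. There is a smooth convex $f:\mathbb R\to\mathbb R$ with a unique minimizer, together with bounded, independent, mean-zero additive gradient noise, that has the following property. For $a_k\equiv1$, without (10), and for any initialization and any stepsizes satisfying (7), almost surely $f(w_k)\to\infty$ and $|f'(w_k)|$ tends to a positive constant.*

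By Fatou's lemma, all three conclusions in (8) fail in this example. The second example shows that the floor cannot be removed from Theorem 1(a).

**Proposition 10.** *Fix $0<\eta<1<\theta$, $d=2$, and $M_1=I$. For every $C>0$, there are nonzero vectors $g_1,\dots,g_k$ for which the original SC-BFGS update gives $\|M_kg_k\|>C\|g_k\|$.*

## 6. Conclusion

A floor on the damping parameter turns a property of most BFGS iterations into a bound valid in all of them. Together with gradient averaging, this gives a full-memory stochastic BFGS method whose convergence and optimal complexity follow from assumptions on the problem alone. The results are worst-case guarantees: they do not assert a speedup over the stochastic gradient method, and no experiments are reported. It remains open whether Theorem 5(b) holds without (10), and whether averaging alone, with no floor, ensures convergence.

## A. Proofs

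**Proof of Theorem 1.** For a single update with $g_k\ne0$, drop the index $k$ and write $+$ for $k+1$. Dividing $s$, $v$, and $\alpha$ by $\|s\|$ preserves $Hs=-\alpha g$, (3)–(5), and (10). Hence assume $\|s\|=1$.

Put $\kappa:=s^Tv$ and $b:=(1-\beta)\alpha\ge0$. Since $\kappa^2\le\|v\|^2\le\theta\kappa$, one has $\eta\le\kappa\le\theta$. Moreover, $g^Ts=-\alpha Q$ and
$$H_+=H-\frac{gg^T}Q+\frac{vv^T}\kappa,\qquad\Big(H-\frac{gg^T}Q\Big)s=0. \tag{18}$$

*(a)* The first assertion is proved by induction. It holds for $k=1$ because $H_1\succeq mI$. If $g=0$, the induction hypothesis says that $H\succeq mI$, so $H_+=H\succeq mI$.

Suppose that $g\ne0$. Any $x$ can be written as $x=z+ts$ with $z\perp g$. By (18) and the induction hypothesis,
$$x^TH_+x=z^THz+\frac{(v^Tx)^2}\kappa\ge m\|z\|^2+\frac{(v^Tx)^2}\kappa. \tag{19}$$
Now let $x\perp g_+$. Then
$$v^Tx=\beta s^Tx-b\,g^Tx=\beta s^Tx+b\alpha Q\,t,\qquad\|z\|^2=\|x\|^2-2t\,s^Tx+t^2.$$
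If $t\,s^Tx\le0$, then $\|z\|\ge\|x\|$, and (19) gives the claim.

If $t\,s^Tx>0$, the two terms of $v^Tx$ cannot have opposite signs, so $|v^Tx|\ge\underline\beta|s^Tx|$. Also $\|z\|^2\ge\|x\|^2-(s^Tx)^2$. Therefore
$$x^TH_+x\ge m\|x\|^2+\big(\underline\beta^2/\theta-m\big)(s^Tx)^2\ge m\|x\|^2,$$
which completes the induction.

For the second assertion, note that $\|M_1\|\le1/m\le\nu$ and that skipped updates change nothing. Consider an actual update and an arbitrary $x=z+ts$ as above. Let $u:=x-(v^Tx/\kappa)s$, so that $u\perp v$. Bessel's inequality, applied to the unit vector $s$, gives $(s^Tu)^2\le(1-\kappa^2/\|v\|^2)\|u\|^2$. As $z-u$ is a multiple of $s$,
$$\|z\|^2\ge\|u\|^2-(s^Tu)^2\ge\frac{\kappa^2}{\|v\|^2}\|u\|^2\ge\frac\eta\theta\|u\|^2.$$
The Cauchy–Schwarz inequality and (19) now yield
$$\|x\|^2\le\Big(\sqrt{\frac\theta\eta}\,\|z\|+\frac{|v^Tx|}\kappa\Big)^2\le\Big(\frac\theta{\eta m}+\frac1\kappa\Big)x^TH_+x\le\nu\,x^TH_+x.$$
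Thus $M_+\preceq\nu I$.

*(b)* Let $\Pi$ be the orthogonal projector onto the span of $g_1,\dots,g_K$. For $k\le K$, (18) and (5) give
$$\operatorname{trace}(\Pi H_{k+1})\le\operatorname{trace}(\Pi H_k)-R_k+\theta,$$
and this also holds when $g_k=0$. Sum over $k$, using $\operatorname{trace}(\Pi H_{K+1})\ge0$ and $\operatorname{trace}(\Pi H_1)\le K\|H_1\|$.

*(c)* Define $W_k:=H_k-g_kg_k^T/(2Q_k)$. By Cauchy–Schwarz, $g_kg_k^T/Q_k\preceq H_k$, so $H_k\preceq2W_k$. It suffices to prove by induction that $W_k\preceq\Lambda I$. This holds for $k=1$. If $g=0$, then $W_+\preceq H_+=H=W$.

Otherwise, write $x=z+ts$, this time with $z\perp s$. By (18) and the induction hypothesis,
$$x^TH_+x\le\Lambda\|z\|^2-\frac{(g^Tz)^2}{2Q}+\frac{(v^Tx)^2}\kappa. \tag{20}$$
Let $q:=s^THs=\alpha^2Q\le2\Lambda$. Then
$$v^Tx=\big(\beta+(1-\beta)q\big)t+b\,g_+^Tx-b\,g^Tz.$$
By Cauchy–Schwarz,
$$(v^Tx)^2\le C\Big(\Lambda t^2+\frac{(g_+^Tx)^2}{2Q_+}+\frac{(g^Tz)^2}{2Q}\Big),\qquad C:=\frac{(\beta+(1-\beta)q)^2}\Lambda+2b^2(Q+Q_+).$$
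Since $(\beta+(1-\beta)q)^2\le2+2(1-\beta)^2q^2\le2+4\Lambda b^2Q$, the test (10) gives
$$C\le\frac2\Lambda+6b^2(Q+Q_+)\le\frac\eta4+\frac{3\kappa}4\le\kappa.$$
Substitution in (20) yields $x^TW_+x\le\Lambda(\|z\|^2+t^2)=\Lambda\|x\|^2$. ∎

**Proof of Corollary 2.** The first claim follows from $M_k^2\preceq\nu M_k\preceq\nu^2I$. By Theorem 1(b), at most $(1-p)K$ indices $k\le K$ have $R_k>\lambda/(1-p)$, which gives the second. ∎

**Proof of Lemma 4.** By Cauchy–Schwarz,
$$\|\nabla f(w_k)\|\le\sqrt{R_kQ_k}+\|e_k\|\le\sqrt{r_kD_k}.$$
The bound on $\sum r_k$ follows from Theorem 1(b) and $\lambda\nu>1$. This proves (11).

The averaging rule gives
$$e_{k+1}=(1-a_k)\big(e_k+\nabla f(w_k)-\nabla f(w_{k+1})\big)+a_k\big(G_{k+1}-\nabla f(w_{k+1})\big).$$
The last term has conditional mean zero. Convexity of the squared norm therefore gives
$$\mathbb E_k\|e_{k+1}\|^2\le(1-a_k)\|e_k\|^2+\frac{L^2}{a_k}\|s_k\|^2+a_k^2(\sigma^2+\tau\Delta_{k+1}). \tag{21}$$
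One also has $\|g_k\|^2\le8LV_k$, $\|s_k\|\le\nu\alpha_k\|g_k\|$, and $\Delta_{k+1}\le2\Delta_k+L\|s_k\|^2$. Integrability of $V_k$, and hence of $D_k$, follows by induction from (21).

Next, $\nabla f(w_k)^TM_kg_k=Q_k-e_k^TM_kg_k\ge\frac12Q_k-\frac\nu2\|e_k\|^2$, and $\|s_k\|^2\le\nu\alpha_k^2Q_k$. Smoothness gives
$$\Delta_{k+1}\le\Delta_k-\tfrac12\alpha_k(1-L\nu\alpha_k)Q_k+\tfrac12\nu\alpha_k\|e_k\|^2.$$
This proves (12), using only $M_k\preceq\nu I$ and $4L\nu\alpha_k\le1$. In particular, $\Delta_{k+1}\le V_k$.

Add (21), divided by $4L$, to (12). Since $a_k\ge4L\nu\alpha_k$,
$$\mathbb E_k[V_{k+1}]\le V_k-\Big(\frac38-\frac1{16}\Big)\alpha_kQ_k-\frac{\nu\alpha_k}2\|e_k\|^2+\frac{a_k^2}{4L}(\sigma^2+\tau V_k),$$
which implies (13). ∎

**Proof of Theorem 5.** Suppose that $4L\nu\alpha_k\le a_k$ for $k\ge k_0$, and let $A:=\sum_{k=k_0}^Ka_k^2/(4L)$. Take expectations in (13), divide by $\prod_{j=k_0}^k(1+\tau a_j^2/(4L))$, and sum. These products lie in $[1,e^{\tau A}]$, so
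$$\sum_{k=k_0}^K\alpha_k\mathbb E[D_k]\le4e^{\tau A}\big(\mathbb E[V_{k_0}]+\sigma^2A\big). \tag{22}$$
Under (14), the sum $S:=\sum_k\alpha_kD_k$ is therefore integrable.

By (12), the sequence $\Delta_k-\frac14\sum_{j=k_0}^{k-1}\alpha_jD_j$ is nonincreasing for $k\ge k_0$. It lies between the integrable variables $-S/4$ and $\Delta_{k_0}$. Hence $f(w_k)$ converges almost surely and in $L^1$, in both (a) and (b).

*(a)* The window $k/2<j\le k$ contains at least $k/2$ indices. By (11) and Cauchy–Schwarz,
$$\Gamma_k^2\le\frac{8\lambda}k\sum_{k/2<j\le k}D_j.$$
Since $\alpha_k\le\alpha_j$ within the window,
$$\sum_k\alpha_k\Gamma_k^2\le8\lambda\sum_j\alpha_jD_j\sum_{k=j}^{2j-1}\frac1k\le8\lambda S.$$
This proves (15). As $\sum_k\alpha_k=\infty$, it follows that $\liminf_k\mathbb E[\Gamma_k]=0$ and that $\liminf_k\Gamma_k=0$ almost surely. An average is at least its smallest term, and the windows move to infinity, so the last two claims follow.

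*(b)* Theorem 1(c) gives $r_k\le\bar r:=2\Lambda+1/(2\nu)$. Hence $\sum_k\alpha_k\|\nabla f(w_k)\|^2\le\bar rS$, and (8) follows. Furthermore,
$$\big|\|\nabla f(w_{k+1})\|^2-\|\nabla f(w_k)\|^2\big|\le2L\|s_k\|\|\nabla f(w_k)\|+L^2\|s_k\|^2\le\big(2L\sqrt{\nu\bar r}+L^2\nu\alpha_k\big)\alpha_kD_k.$$
The stepsizes are bounded, so these increments have an integrable sum. Thus $\|\nabla f(w_k)\|^2$ converges almost surely and in $L^1$. Its limit is zero because $\sum_k\alpha_k=\infty$.

*(c)* Apply (22) with $k_0=1$. If $\sigma=\tau=0$, its right side is at most $4V$. Otherwise $A\le V/(\sigma^2+\tau V)$. With $t:=\tau V/(\sigma^2+\tau V)\in[0,1]$, the right side is then at most $4e^t(2-t)V\le12V$.

In either case, $\sum_{k\le K}\mathbb E[D_k]\le48L\nu V/a$. By (11) and Cauchy–Schwarz, the left side of (16) is at most
$$\frac{2\lambda}K\sum_{k=1}^K\mathbb E[D_k]\le\frac{96\chi LV}{aK}.$$
The bound $1/a\le1+\sqrt{(\sigma^2+\tau V)K/(4LV)}$ completes the proof. ∎

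**Proof of Theorem 6.** By (11), $\Delta_k\le r_kD_k/(2c)$. Also $\|e_k\|^2\le D_k/(2\nu)\le r_kD_k$. Since $c\le L$, it follows that $V_k\le r_kD_k/c$. Whenever $4L\nu\alpha_k\le1$, (13) therefore gives
$$\mathbb E_k[V_{k+1}]\le(1+\tau z_k-x_k)V_k+\sigma^2z_k,\qquad z_k:=4L\nu^2\alpha_k^2,\quad x_k:=\frac{c\alpha_k}{4r_k}. \tag{23}$$

*(a)* Here $r_k\le\bar r$, so the coefficient of $V_k$ is at most $1-c\alpha/(8\bar r)\in(0,1)$. Taking expectations and summing a geometric series proves the claim.

*(b)* The factors $x_k$ are correlated with the noise, so a weighting argument is used. For large $K$, let $n:=\lceil K/2\rceil$. By Cauchy–Schwarz and (11), on every path,
$$\sum_{k=n}^{K-1}x_k\ge\frac{c\alpha_K(K-n)^2}{8\lambda K}.$$
The right side is deterministic and tends to $c\omega_0/(32\lambda)\ge1$. It thus exceeds $\ln(5/2)$ for all large $K$.

Define $P_k:=\min\{5/2,\exp(\sum_{j=n}^{k-1}x_j)\}$. Then $P_n=1$, $P_K=5/2$, and $P_{k+1}e^{-x_k}\le P_k$. Moreover, $P_{k+1}$ is determined by $G_1,\dots,G_k$. Multiplying (23) by $P_{k+1}$ and using $1+u\le e^u$ gives
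$$\mathbb E[P_{k+1}V_{k+1}]\le e^{\tau z_k}\mathbb E[P_kV_k]+\tfrac52\sigma^2z_k.$$
With $Z:=\sum_{k=n}^{K-1}z_k=\mathcal O(1/K)$, iteration yields
$$\mathbb E[V_K]\le e^{\tau Z}\big(\tfrac25\mathbb E[V_n]+\sigma^2Z\big).$$
Since $K\le2n$, there is a constant $C$ such that $K\,\mathbb E[V_K]\le0.9\,n\,\mathbb E[V_n]+C$ for all large $K$. By strong induction, $K\,\mathbb E[V_K]$ is bounded. ∎

**Proof of Proposition 7.** The derivation of (12) did not use the form of $g_k$. Summing it gives
$$\sum_{k=1}^KQ_k\le\tfrac{32}3L\nu\Delta_1+\tfrac43\nu\sum_{k=1}^K\|e_k\|^2.$$
By Theorem 1(b) and Cauchy–Schwarz, $(\sum_k\|g_k\|)^2\le\lambda K\sum_kQ_k$. The left side of (17) is therefore at most $\frac{2\lambda}K\sum_kQ_k+\frac2K\sum_k\|e_k\|^2$. The claim follows since $\chi>1$. ∎

**Proof of Proposition 8.** Suppose that the conclusion fails. Since $e_k\to0$, there is $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all large $k$. Only such $k$ are considered below. Let
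$$\psi(H):=\operatorname{trace}(H/\eta)-\ln\det(H/\eta),\qquad\phi(x):=x-1-\ln x\ge0.$$
The standard BFGS determinant identity is $\det H_{k+1}=\det H_k\cdot s_k^Tv_k/(s_k^TH_ks_k)$. By Cauchy–Schwarz, $s_k^TH_ks_k/\|s_k\|^2\le R_k$. Together with (5) and (18), these give
$$\psi(H_{k+1})-\psi(H_k)\le\frac{\|v_k\|^2}{\eta\,s_k^Tv_k}-1-\phi(R_k/\eta). \tag{24}$$
Choose $\bar R$ such that $\phi(R/\eta)\ge\theta/\eta$ for all $R>\bar R$. If $R_k>\bar R$, the right side of (24) is negative.

If $R_k\le\bar R$, then $\|M_kg_k\|\ge\|g_k\|/R_k\ge\epsilon/\bar R$. Consequently,
$$\frac{\alpha_k\|y_k\|}{\|s_k\|}\le\delta_k:=L\alpha_k+\frac{\bar R}\epsilon\big(\|e_k\|+\|e_{k+1}\|\big),\qquad\sum_k\delta_k^2<\infty.$$
For large $k$, one has $\delta_k<\eta$ and $\eta+\delta_k^2/\eta\le\theta$. The smallest $\beta$ satisfying the first inequality in (5) then makes it an equality. For this $\beta$, the component of $v_k$ orthogonal to $s_k$ has norm at most $\delta_k\|s_k\|$, so
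$$\|v_k\|^2/(s_k^Tv_k)\le\eta+\delta_k^2/\eta\le\theta.$$
This $\beta$ is therefore the one selected, and the right side of (24) is at most $\delta_k^2/\eta^2$.

It follows that $\psi(H_k)$ is bounded above, so $C^{-1}I\preceq M_k\preceq CI$ for some $C$. For large $k$, (12) holds with $C$ in place of $\nu$ and gives
$$\Delta_{k+1}\le\Delta_k-\frac{3\epsilon^2}{8C}\alpha_k+\frac C2\alpha_k\|e_k\|^2.$$
Summing contradicts $\Delta_k\ge0$. ∎

**Proof of Proposition 9.** Choose $\gamma>0$ small and $N$ large so that, with $p:=1/(N+1)$,
$$4\gamma\theta\le1,\qquad(1-\underline\beta)\eta N\ge2\theta,\qquad\mu:=(1-p)^2(1-\gamma)-\frac1\theta-\frac p\eta>0.$$
Let $f(w):=\gamma\sqrt{1+w^2}$ and $g_k=f'(w_k)+\xi_k$. The $\xi_k$ are independent, equal to $-N$ with probability $p$ and to $1$ otherwise. They have mean zero. Since $|f'|\le\gamma<1/4$, no $g_k$ vanishes.

In one dimension, (3)–(4) give
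$$H_k=\beta_{k-1}+(1-\beta_{k-1})u_k,\qquad u_k:=H_{k-1}(1-g_k/g_{k-1}),$$
and (5) says that $H_k\in[\eta,\theta]$. By minimality of $\beta_{k-1}$, the value $H_k$ is the projection of $\underline\beta+(1-\underline\beta)u_k$ onto $[\eta,\theta]$. For $k\ge3$, one obtains $g_k/H_k\ge Z_k$, where $Z_k$ is given in the following table.

| $(\xi_{k-1},\xi_k)$ | Bound on $H_k$ | $Z_k$ |
|---|---|---|
| $(1,1)$ | $u_k\le4\gamma\theta\le1$, so $H_k\le1$ | $1-\gamma$ |
| $(1,-N)$ | $u_k\ge\eta N/2$, so $H_k=\theta$ | $-(N+\gamma)/\theta$ |
| $(-N,1)$ | $H_k>0$ | $0$ |
| $(-N,-N)$ | $H_k\ge\eta$ | $-(N+\gamma)/\eta$ |

Since $p(N+\gamma)\le1$, one has $\mathbb E[Z_k]\ge\mu$. The even and odd subseries of $\sum_k\alpha_k(Z_k-\mathbb E[Z_k])$ each have independent mean-zero terms with summable variances. Both converge almost surely, so $\sum_k\alpha_kZ_k=\infty$ almost surely. Hence
$$w_{K+1}\le w_3-\sum_{k=3}^K\alpha_kZ_k\to-\infty,$$
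which gives $f(w_k)\to\infty$ and $|f'(w_k)|\to\gamma$. ∎

**Proof of Proposition 10.** For given $\{g_k\}$, the matrices do not depend on the stepsizes, so take $\alpha_k\equiv1$. Consider the states $(H_k,g_k)$ reachable from $H_1=I$ using nonzero vectors. Let $\mathcal S$ be their closure within $\{(H,g):H\succ0,\ g\ne0\}$. Multiplying all the vectors by one nonzero scalar leaves the matrices unchanged. Hence $\mathcal S$ is invariant under nonzero rescaling of $g$.

Write $B(H,s,v)$ for the update (3). Call $(s,v)$ *strict* if both inequalities in (5) are strict. Call $H$ *free* if $(H,g)\in\mathcal S$ for all $g\ne0$. The identity is free. Three observations are needed.

(i) *Let $(H,g)\in\mathcal S$ and $s=-H^{-1}g$. If $(s,v)$ is strict and $g+v\ne0$, then $(B(H,s,v),g+v)\in\mathcal S$.* Indeed, from a sufficiently close reachable state $(\tilde H,\tilde g)$, supply the next vector $\tilde g+v$. The rule selects $\beta=0$, and the claim follows by continuity.

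(ii) *Let $(H,g)\in\mathcal S$ and $s=-H^{-1}g$. If $(s,Hs)$ is strict, then $H$ is free.* Given $g'\ne0$, apply (i) with $v=Hs+tg'$ for small $t>0$, so that $g+v=tg'$. Rescale this vector to $g'$ and let $t\to0$, using $B(H,s,Hs)=H$.

(iii) *If $H$ is free, $r>0$, and $(s,rHs)$ is strict, then*
$$H':=H-(1-r)\frac{Hss^TH}{s^THs}$$
*is free.* This is trivial for $r=1$. Otherwise, (i) with $g=-Hs$ and $v=rHs$ gives $(H',(r-1)Hs)\in\mathcal S$. Since $H's=rHs$, the step at this state is a nonzero multiple of $s$, and (ii) applies.

Now fix $r\in(0,1)$ and $t>0$ with $r/(1+t^2)>\eta$, and put $c_0:=(1-r)t^2/(1+t^2)$. Suppose that $H$ is free and equals $\operatorname{diag}(1,h)$ in an orthonormal basis, with $0<h\le1$. For $s=(1,t)^T$, the pair $(s,rHs)$ is strict. The free matrix $H'$ given by (iii) has
$$H'_{22}=h-\frac{(1-r)h^2t^2}{1+ht^2}\le h-c_0h^2.$$
Its smallest eigenvalue $h'$ therefore lies in $(0,h-c_0h^2]$.

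Apply (iii) again, along an eigenvector for the other eigenvalue of $H'$, with the reciprocal of that eigenvalue as the factor. The pair has the form $(s,s)$, so it is strict. The result is a free matrix with eigenvalues $1$ and $h'$.

Starting from $h=1$ and repeating gives free matrices whose smallest eigenvalues tend to zero. Choose one whose smallest eigenvalue is below $1/C$, and let $g$ be a corresponding eigenvector. Every reachable state sufficiently close to $(H,g)$ has the required property. ∎
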